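# CRITICAL DIMENSIONS FOR THE PARTIAL CORRELATION GRAPH OF HIGH-DIMENSIONAL LOCALLY STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

The inverse spectral density matrix of a stationary time series encodes its partial correlation graph. For a locally stationary series one inverts the spectral density of a stationary approximation, and this inverse can be estimated in very high dimension. We ask up to which dimension it describes the observed data. Under componentwise smoothness and functional dependence conditions with decay exponent $\alpha$, we find the critical dimension up to a constant factor. For sample size $T$ it is $T^{4\alpha/(2\alpha+3)}$, $(T/\log T)^{4/5}$ or $T^{4\alpha/(4\alpha+1)}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Below it, the two sets of partial correlations agree uniformly in the limit. Above it, no estimator can distinguish a missing edge from an almost perfect partial correlation, even for Gaussian data. We also find the critical dimensions for bounded spectra and for sparse, well-conditioned models.

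*MSC2020 subject classifications.* Primary 62M15; secondary 62H22.

*Key words and phrases.* Locally stationary processes, graphical models, inverse spectral density, functional dependence measure, phase transition.

## 1. Introduction

Graphical models for time series rest on the fact that partial correlations of a stationary process can be read from its inverse spectral density matrix (Dahlhaus (2000b)). When the dynamics drift, it is natural to apply this fact locally. Consider centered $p$-dimensional observations

$$X_t=X_t(t/T),\quad 1\le t\le T,\qquad X_t(u)=G(u,\mathcal F_t),\tag{1.1}$$

where $\mathcal F_t=(\dots,\varepsilon_{t-1},\varepsilon_t)$ and the $\varepsilon_t$ are i.i.d. For fixed $u\in[0,1]$ we call the stationary sequence $X_t(u)$ the *frozen process*. Zhang and Wu (2021) estimate its inverse spectral density matrix and propose this matrix as a description of the time-varying graph. Their smoothness and dependence conditions for Gaussian data concern one component at a time, and $\log p$ may grow like a power of $T$.

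The frozen process is not observed, however. A partial correlation between two observations adjusts for $pT-2$ others, and small errors in their approximation may accumulate. *Up to which dimension is the frozen graph the graph of the data?*

Earlier work gives sufficient conditions in other settings. Dahlhaus (2000a) approximated inverse covariance matrices by inverse local spectra in fixed dimension. Ding and Zhou (2020, 2023) studied precision matrices of scalar series and related their nondegeneracy to positivity of the local spectrum. Basu and Subba Rao (2023) defined nonstationary graphs through the inverse covariance operator, which they assume to be well conditioned. The closest work is Krampe and Subba Rao (2024), who show that this inverse inherits local stationarity. They impose smoothness and decay on the spectral norms of $p\times p$ covariance blocks, and componentwise conditions do not supply such bounds uniformly in $p$. To our knowledge, neither a sharp range of dimensions nor an impossibility result was known. We obtain both for every $\alpha>0$, without assuming that the spectrum is bounded above or that the data have an invertible covariance matrix.

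Section 2 defines the two graphs and gives examples. Section 3 approximates the inverse covariance matrix, Section 4 identifies the critical dimensions, and Section 5 treats estimation. Section 6 states the inequalities behind these results. Proofs are in the Appendix.

We write $\|\cdot\|$ for the $L^2$ norm of a random variable and for the norm of an operator, and $|\cdot|$ for the Euclidean norm. For a matrix, $|\cdot|_\infty$ is the largest absolute entry and $|\cdot|_{\ell_1}$ is the largest absolute column sum. Let $\mathcal P_r=\mathbb E(\cdot|\mathcal F_r)-\mathbb E(\cdot|\mathcal F_{r-1})$, $\iota=\sqrt{-1}$, $I_T=[T/4,3T/4]$ and $t_0=\lfloor T/2\rfloor$. The positive constants $c,C,\beta$ depend only on the parameters $\alpha,K,d$ below and may change between occurrences. All statements are for sufficiently large $T$. Both $p$ and $G$ may depend on $T$.

## 2. The frozen graph and the observed graph

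Following Wu (2005), let $X'_k(u)$ be $X_k(u)$ with $\varepsilon_0$ replaced by an independent copy, and put $\delta_{kj}=\sup_u\|X_{kj}(u)-X'_{kj}(u)\|$. Dropping the usual factor $1/(2\pi)$, define

$$F(u,\theta)=\sum_{l\in\mathbb Z}\mathbb E[X_0(u)X_l(u)^\top]e^{-\iota l\theta},\qquad \Omega=F^{-1}.$$

Fix $\alpha>0$, $K\ge4$ and $0\le d<1$. The conditions under which Zhang and Wu (2021) estimate $\Omega$ from Gaussian data are

$$\max_j\|X_{0j}(u)-X_{0j}(u')\|\le K|u-u'|,\tag{2.1}$$

$$\max_j\sup_{m\ge0}\,(m+1)^\alpha\sum_{k\ge m}\delta_{kj}\le K,\tag{2.2}$$

$$\sup_{u,\theta}|\Omega(u,\theta)|_{\ell_1}\le K.\tag{2.3}$$

These bound their quantities $\mathcal K$, $\Phi_{2,\alpha}$ and $\kappa_0$. Condition (2.3) implies $F\succeq K^{-1}I$.

Let $\Sigma_T$ be the $pT\times pT$ covariance matrix of the observations. We consider three nested classes, none of which requires Gaussianity.

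- $\mathcal G_1$ consists of the processes satisfying (2.1)–(2.3).
- $\mathcal G_2$ also requires $F\preceq KI$.
- $\mathcal G_3$ further requires $K^{-1}I\preceq\Sigma_T\preceq KI$ and $\sup_u\max_i\sum_j\max_\theta|\Omega_{ij}(u,\theta)|^d\le K$. For $d=0$, the last condition means bounded degree.

Put $Q_T=\Sigma_T^{-1}$. The inverse covariance operator $Q(u)$ of the frozen process has entries

$$Q(u)(ti,sj)=\frac1{2\pi}\int_{-\pi}^{\pi}\Omega_{ij}(u,\theta)e^{\iota(s-t)\theta}\,d\theta.\tag{2.4}$$

The partial correlation of $X_{ti}$ and $X_{sj}$ given all other observations is

$$\rho_T(ti,sj)=-\frac{Q_T(ti,sj)}{\{Q_T(ti,ti)\,Q_T(sj,sj)\}^{1/2}}.$$

Define $\rho^u$ from $Q(u)$ in the same way. The distance between the two graphs is

$$D_T=\max\big\{|\rho_T(ti,sj)-\rho^{t/T}(ti,sj)|:\ s,t\in I_T,\ (t,i)\ne(s,j)\big\},$$

with $D_T=2$ if $\Sigma_T$ is singular.

In the examples, all noise sequences are independent standard Gaussian white noises. The dimension of any example can be increased by appending further such sequences.

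**Example 2.1 (Spreading a process over many components).** Let $Y_t(u)$ be a Gaussian linear process of dimension $r\le2$. Suppose that it satisfies (2.1) and (2.2) with $\sqrt m$ in place of $K$, and that its spectral density satisfies $F_Y\succeq I$. Let $V=I_r\otimes m^{-1/2}\mathbf 1_m$ and

$$X_t(u)=(I-VV^\top)\xi_t+VY_t(u).\tag{2.5}$$

Then $\Omega=I-V(I-F_Y^{-1})V^\top$, so $|\Omega-I|_\infty\le1/m$. Conditions (2.1)–(2.3) hold with constants $1$, $3$ and $3$.

Let $q_t$ be the $(t1,t1)$ entry of the inverse covariance matrix of $(Y_t(t/T))_{t\le T}$. Since $V^\top X_t=Y_t$,

$$Q_T(ti,tj)=\mathbf 1\{i=j\}+(q_t-1)/m,\qquad i,j\le m.\tag{2.6}$$

Hence $\rho_T(ti,tj)\to-1$ whenever $q_t/m\to\infty$.

**Example 2.2 (White noise at every frozen time).** Let $L=T^{2/(2\alpha+3)}$, $\varrho=(L-1)/(L+1)$ and $\Psi(z)=(z-\varrho)/(1-\varrho z)$. Then $\Psi(e^{\iota\theta})=e^{\iota\psi(\theta)}$, where $\tan(\psi/2)=L\tan(\theta/2)$ and $|\psi'|\le L$. With $n=18$, put

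$$h_\pm=\frac{1\pm\Psi^3}2,\qquad h_k=\binom{2n-1}{k}^{1/2}h_+^k\,h_-^{2n-1-k},\quad 0\le k<2n.$$

On the unit circle $|h_+|^2+|h_-|^2=1$, so $\sum_k|h_k|^2=1$. This binomial device is familiar from maximally flat filters (Daubechies (1988)).

Choose $\omega\in(0,2/L)$ with $\psi(\omega)=\pi/3$. With $\mathsf B$ the backshift, define

$$Y_t(u)=\sum_{k<n}h_k(\mathsf B)\eta^k_t+\sum_{k\ge n}\big\{\cos(\omega Tu)\,h_k(\mathsf B)\eta^k_t+\sin(\omega Tu)\,h_k(\mathsf B)\tilde\eta^k_t\big\}.$$

Every frozen process is standard white noise.

For $k\ge n$ we have $|h_k|\le C|1+\Psi|$, and the mean square of $1+\Psi$ on the circle is $2(1-\varrho)\le4/L$. The Lipschitz constant of $Y$ is therefore at most $CTL^{-3/2}=CL^\alpha$. The norm $\sum_l|f_l|(1+l/L)^\alpha$ on power series is submultiplicative and is at most $C$ for $\Psi$. So (2.2) also holds with constant $CL^\alpha$, and Example 2.1 applies with $m\asymp L^{2\alpha}$. It gives $F\equiv I$.

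The observed sequence $Y_t=Y_t(t/T)$ is stationary, with spectral density

$$g(\theta)=\sum_{k<n}|h_k(e^{\iota\theta})|^2+\frac12\sum_{k\ge n}\sum_\pm|h_k(e^{\iota(\theta\pm\omega)})|^2\le2.$$

This is positive almost everywhere, so $\Sigma_T$ is invertible. Since $h_-(1)=h_+(e^{\pm\iota\omega})=0$, we also have $g(\theta)\le C(L|\theta|)^{2n}$.

Take $v_t=\chi(t/T)$ for a fixed $\chi\in C_c^\infty(0,1)$ equal to one on $[1/4,3/4]$. With $\nabla$ the difference operator,

$$\operatorname{Var}\Big(\sum_tv_tY_t\Big)\le CL^{2n}|\nabla^nv|^2\le CT(L/T)^{2n}\le CT^{-11}.$$

By Cauchy–Schwarz, $q_t\ge v_t^2/\operatorname{Var}(\sum_sv_sY_s)\ge T^{10}$ for $t\in I_T$. The frozen graph is empty, yet throughout $I_T$ all contemporaneous partial correlations among the $m$ components tend to $-1$.

**Example 2.3 (A distant echo).** Let $p\ge3$, $m=p-2$, $L=\lfloor T/4\rfloor$ and $\tau=\min\{1,\sqrt m(L+1)^{-\alpha}\}$. Put

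$$U_t(u)=\eta_t\cos u+\tilde\eta_t\sin u,\qquad Y_t(u)=\tau(\eta_{t-L}\sin u-\tilde\eta_{t-L}\cos u)+\sqrt{1-\tau^2}\,\eta'_t.$$

Let the first two components of $X_t(u)$ be $(U_t(u)\pm\xi'_t)/\sqrt2$, and obtain the other $m$ from (2.5). Then $F\equiv I$, and (2.1) and (2.2) hold with constants $1$ and $2\sqrt2$.

After an orthogonal change of components, the only correlated observations are the pairs $(U_t,Y_{t+L})$. Their correlation is $\sigma=\tau\sin(L/T)\le1/4$, so the process belongs to $\mathcal G_3$. For $t\in I_T$,

$$|\rho_T(t1,t2)|=\frac{\sigma^2}{2-\sigma^2}\ge c\min(1,p/T^{2\alpha}).$$

## 3. Approximation of the inverse covariance matrix

Define the following dimensions.

| | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| $p_1$ | $T^{4\alpha/(2\alpha+3)}$ | $(T/\log T)^{4/5}$ | $T^{4\alpha/(4\alpha+1)}$ |
| $p_2$ | $T^{4\alpha/(2\alpha+3)}$ | $T^{4/5}$ | $T^{4\alpha/(2\alpha+3)}$ |
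| $p_3$ | $T^{2\alpha}$ | $T^2$ | $T^{2\alpha}$ |

Extend $Q_T$ by zeros, and let $\mathbf 1_{\{t\}}$ be the projection onto the $p$ coordinates at time $t$.

**Theorem 3.1.** *Let $\nu\in\{1,2\}$. If $p\le cp_\nu$, then every process in $\mathcal G_\nu$ satisfies $\Sigma_T\succeq(4K)^{-1}I$ and*

$$\max_{t\in I_T}\|(Q_T-Q(t/T))\mathbf 1_{\{t\}}\|\le C(p/p_\nu)^{1/(2\nu)}.\tag{3.1}$$

*Here (2.3) may be replaced by $F\succeq K^{-1}I$.*

**Remark 1.** The dimension enters the proof only through the factor $\sqrt p$ in Lemma 6.1. Suppose that (2.1) holds for $x^\top X_t(u)$ for every unit vector $x$, and that (2.2) holds for the coefficients $\sup_{u,|x|=1}\|x^\top(X_k(u)-X_k'(u))\|$. The proof of that lemma then applies to all components at once, and the factor disappears. Under these stronger conditions, Theorem 3.1 holds in every dimension with $p$ replaced by $1$.

## 4. Critical dimensions

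The bound (3.1) does not tend to zero when $p\asymp p_\nu$. Partial correlations nevertheless converge up to this order, and then fail abruptly.

**Theorem 4.1.** *Let $\nu\in\{1,2\}$. There are constants $c,C,\beta>0$ with the following properties.*

(i) *If $p\le cp_\nu$, then $\sup_{\mathcal G_\nu}D_T\le CT^{-\beta}$.*

(ii) *If $p\ge Cp_\nu$, then $\mathcal G_\nu$ contains a Gaussian process with invertible $\Sigma_T$ and $D_T\ge1-CT^{-\beta}$. For $\nu=2$ one can take $F\equiv I$.*

The counterexamples in (ii) are nearly singular. Excluding them by assumption raises the critical dimension, but it remains polynomial.

**Theorem 4.2.** *For $p\ge3$,*

$$c\min(1,p/p_3)\le\sup_{\mathcal G_3}D_T\le C(p/p_3)^\beta.$$

*In particular, $D_T\to0$ uniformly over $\mathcal G_3$ if and only if $p=o(T^{2\alpha})$.*

We give an informal explanation of the three thresholds.

*Effect of dependence.* A unit linear combination of components can have both constants in (2.1) and (2.2) of order $\sqrt p$. It can therefore retain memory up to lag $L=p^{1/(2\alpha)}$. A frequency band of width $1/L$ carries variance of order $1/L$, so its filter can change completely in $T/\sqrt{pL}$ steps. Freezing fails when this is less than the time $L$ needed to resolve the band, which gives $p_2$. This is the time–frequency tradeoff of Priestley (1965), with both scales set by the dimension.

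*Effect of large eigenvalues.* Condition (2.3) permits strong common factors. For $\alpha>1$, their transfer functions can have features of width $p^{-1/2}$, and the equation $T/\sqrt{pL}=\sqrt p$ gives $p_1$. We have $p_1=o(T)$ for every $\alpha$. Thus (2.1)–(2.3) alone never justify reading $\Omega$ as the graph of the data when $p\ge T$, although they allow $\Omega$ to be estimated.

*Effect of conditioning.* Example 2.2 meets every requirement of $\mathcal G_3$ except the lower bound on $\Sigma_T$. Sparsity alone therefore cannot raise the threshold above $p_2$. Within $\mathcal G_3$, failure requires the memory $L$ to reach the sample size, which gives $p_3$.

## 5. Estimation of the observed graph

Let $\hat F$ be the local lag window estimate of Zhang and Wu (2021), in our normalization, with rectangular kernel, window width $M$ and maximal lag $m$. For Gaussian processes satisfying (2.1) and (2.2), their Theorem 4.2 and Corollary 4.4 give

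$$\begin{aligned}\mathbb P\big(\sup|\hat F-\mathbb E\hat F|_\infty>x\big)&\le CTmp^2e^{-cM\min(x,x^2)/m},\\ \sup|\mathbb E\hat F-F|_\infty&\le C\big(M\sqrt m/T+m^{-\alpha}+m/M\big).\end{aligned}\tag{5.1}$$

The suprema are over $u\in[1/4,3/4]$ and $\theta$. We take $M\asymp T^{1/2}$ and $m\asymp T^{1/4}$.

As in that paper and in Cai, Liu and Luo (2011), let $\hat\Omega$ be a measurable minimizer of $|\cdot|_{\ell_1}$ over complex matrices subject to $|\hat F\hat\Omega-I|_\infty\le1/\log T$. Define $\hat\rho$ by inserting $\hat\Omega(t/T,\cdot)$ in (2.4), taking real parts and normalizing. The maxima below are over the same pairs as in $D_T$.

**Theorem 5.1.** *Restrict each class to Gaussian processes with invertible $\Sigma_T$.*

(i) *If $\nu\in\{1,2\}$ and $p\le cp_\nu$, or if $\nu=3$ and $p=o(p_3)$, then $\max|\hat\rho-\rho_T|\to0$ in probability, uniformly over $\mathcal G_\nu$.*

(ii) *If $\nu\in\{1,2\}$ and $p\ge Cp_\nu$, then*

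$$\liminf_{T\to\infty}\ \inf_{\tilde\rho}\ \sup_{\mathcal G_\nu}\ \mathbb P\big(\max|\tilde\rho-\rho_T|\ge1/3\big)\ge1/2,$$

*where the infimum is over all estimators.*

Up to a constant factor, the plug-in estimate is thus consistent over $\mathcal G_1$ and $\mathcal G_2$ in the largest dimension in which any estimator is.

## 6. Commutator and localization inequalities

Put $u_t=\min\{1,\max(0,t/T)\}$ and $X_t=X_t(u_t)$ for all $t\in\mathbb Z$. For square summable $v=(v_{tj})$ define

$$Sv=\sum_{t,j}v_{tj}X_{tj},\qquad S_uv=\sum_{t,j}v_{tj}X_{tj}(u).$$

Let $S_T$ be the restriction of $S$ to times $1,\dots,T$. Then $\Sigma_T=S_T^*S_T$ and $Q(u)=(S_u^*S_u)^{-1}$.

A bounded function $\phi$ on $\mathbb Z$ acts on vectors by $(\phi v)_t=\phi(t)v_t$. It acts on centered random variables by $\phi Z=\sum_r\phi(r)\mathcal P_rZ$. This applies in particular to indicators $\mathbf 1_I$. Write $[\phi,S]=\phi S-S\phi$ and $\gamma=2\alpha/(2\alpha+1)$.

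**Lemma 6.1.** *Let $Y_{tj}$ be centered and $\mathcal F_t$-measurable, and let $\mathcal Yv=\sum v_{tj}Y_{tj}$.*

(i) *If $\|\mathcal P_{t-k}Y_{tj}\|\le\eta_{kj}$, then $\|\mathcal Y\|\le\sqrt p\max_j\sum_k\eta_{kj}$.*

(ii) *If $\|\mathcal P_{t-k}Y_{tj}\|\le2\delta_{kj}$ and $\|Y_{tj}\|\le Kh$ with $0<h\le1$, then $\|\mathcal Y\|\le C\sqrt p\,h^\gamma$.*

For $\nu=1,2$, let $M_\nu=\lceil Tp_\nu^{-1/(2\gamma)}\rceil$. Direct substitution gives

$$M_\nu\le T^{2/3},\qquad M_\nu^{-\alpha}+(M_\nu/T)^\gamma\le Cp_\nu^{-1/2},\qquad \frac1{M_1}\sum_{m\le M_1}m^{-\alpha}\le Cp_1^{-1/2}.\tag{6.1}$$

**Proposition 6.2.** *Consider a process in $\mathcal G_\nu$, where $\nu\in\{1,2\}$ and $p\le p_\nu$. Let $R\ge1$, $M=RM_\nu$ and*

$$\epsilon=R\sqrt{p/p_\nu}+R^{-1}\mathbf 1\{\nu=2\}.$$

*If $|\phi|\le2$ and $\phi$ is $4/M$-Lipschitz, then for all $u$ and $t$,*

$$\|[\phi,S]\|+\|[\phi,S_u]\|+\|(S-S_{u_t})\mathbf 1_{[t-2M,t+2M]}\|\le C\epsilon.$$

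The last lemma has no dependence on $p$. Fix $(t,i)$ with coordinate vector $e$, and put $w=Q(u)e$ and $Z(u)=S_uw$. This is the rescaled residual of $X_{ti}(u)$ on all other frozen variables. It satisfies

$$S_u^*Z(u)=e,\qquad\|Z(u)\|^2\le K.\tag{6.2}$$

Let $w^{(n)}_s=(1-|s-t|/n)_+w_s$, $a=\min(\alpha,1/2)$ and $b=a^2/4$.

**Lemma 6.3.** *In $\mathcal G_1$, for $n,N\ge1$,*

$$|w^{(n)}|_1\le Kn,\qquad|w-w^{(n)}|+\|Z(u)-S_uw^{(n)}\|\le Cn^{-a/2},\tag{6.3}$$

$$\|Z(u)-\mathbf 1_{[t-N,t+N]}Z(u)\|\le CN^{-b}.\tag{6.4}$$

*In $\mathcal G_3$, moreover,*

$$\|Z(u)-Z(u')\|\le C|u-u'|^{1-d/2}.\tag{6.5}$$

## 7. Concluding remarks

The frozen graph can be estimated in exponentially large dimension, but componentwise conditions tie it to the data only in polynomial dimension. Remark 1 gives a stronger condition that removes this restriction. We have not optimized the constants or the exponent $\beta$. We also leave open whether Theorem 4.2 holds with (2.3) as the only sparsity condition, and whether another estimator can pass $p_3$ in $\mathcal G_3$.

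## Appendix: Proofs

We use $\|\mathcal P_{t-k}X_{tj}(u)\|\le\delta_{kj}$, which follows from Jensen's inequality (Wu (2005)).

### A.1. Proofs for Section 6

**Proof of Lemma 6.1.** For fixed $j$ and $k$, the variables $\mathcal P_{t-k}Y_{tj}$ are orthogonal in $t$. Summing over $k$, and applying Cauchy–Schwarz over $j$, gives (i).

For (ii),

$$\Big\|\sum_{k<L}\sum_tv_{tj}\mathcal P_{t-k}Y_{tj}\Big\|^2\le L\sum_tv_{tj}^2\sum_k\|\mathcal P_{t-k}Y_{tj}\|^2\le LK^2h^2\sum_tv_{tj}^2.$$

Using (i) for the lags $k\ge L$ gives $\|\mathcal Y\|\le C\sqrt p\,(\sqrt L\,h+L^{-\alpha})$. Take $L=\lceil h^{-2/(2\alpha+1)}\rceil$. ∎

**Proof of Proposition 6.2.** The bound on $S-S_{u_t}$ follows from Lemma 6.1(ii) and (6.1). Among the commutators it suffices to treat $S$, since $S_u$ is the special case of a constant filter.

The commutator has the form in Lemma 6.1, with

$$Y_{tj}=\sum_k\{\phi(t-k)-\phi(t)\}\mathcal P_{t-k}X_{tj}.$$

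For $\nu=1$, apply part (i) and (6.1), noting that

$$\sum_k\min(1,k/M_1)\delta_{kj}=\frac1{M_1}\sum_{m=1}^{M_1}\sum_{k\ge m}\delta_{kj}\le Cp_1^{-1/2}.$$

For $\nu=2$, let $L=M_2$ and define $S^L$ by replacing $X_{tj}$ with $\sum_{k<L}\mathcal P_{t-k}X_{tj}$. Then $\|S-S^L\|\le C\sqrt{p/p_2}$. Partition $\mathbb Z$ into intervals $I$ of length $L$. Since $\|S_u\|\le\sqrt K$, Lemma 6.1(ii) gives $\|S^L\mathbf 1_I\|\le C$.

The range of $S^L\mathbf 1_I$ involves only the $\mathcal P_r$ with $r\in I\cup(I-L)$. On this set $\phi$ is within $8/R$ of a constant, so $\|[\phi,S^L]\mathbf 1_I\|\le C/R$. These operators have orthogonal ranges for nonadjacent intervals. Summing over even and odd intervals gives $\|[\phi,S^L]\|\le C/R$. ∎

**Proof of Lemma 6.3.** By stationarity take $t=0$. Identify the ranges of the $\mathcal P_r$ by the shift and take Fourier transforms in time. Then $S_u$ becomes multiplication by the operator $A(u,\theta)$ with columns

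$$A_j(u,\theta)=\sum_{k\ge0}e^{-\iota k\theta}\mathcal P_0X_{kj}(u),$$

and $A^*A=F$. The vector $w$ becomes $y=\Omega e_i$, and $Z$ becomes $z=Ay$. We have $\|A_j\|\le K$. Splitting the series as in the two preceding proofs gives

$$|F(u,\theta)-F(u',\theta')|_\infty\le C(|u-u'|^\gamma+|\theta-\theta'|^a).\tag{A.1}$$

Each $w_s$ is a Fourier coefficient of $y$, so $|w_s|_1\le K$ and $|w^{(n)}|_1\le Kn$. Let primes denote evaluation at $(u,\theta')$. Since $Fy=F'y'=e_i$,

$$(y-y')^*F(y-y')=(y-y')^*(F'-F)y'\le2K^2|F'-F|_\infty\le C|\theta-\theta'|^a.$$

The transform of $w^{(n)}$ is the Fejér mean of $y$. The Fejér kernel has absolute moment of order $a/2$ at most $Cn^{-a/2}$. Minkowski's inequality therefore gives $\|S_u(w-w^{(n)})\|\le Cn^{-a/2}$. Together with $F\succeq K^{-1}I$, this proves (6.3).

For $n\le N/2$, (6.3) and (2.2) bound the left side of (6.4) by $C(n^{-a/2}+nN^{-\alpha})$. Take $n=\lceil N^{a/2}\rceil$. Bounded $N$ is covered by (6.2).

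For (6.5), let $h=|u-u'|$ and let primes now denote evaluation at $(u',\theta)$. Let $J$ be the set of $j$ for which $\max_\theta|y_j|$ or $\max_\theta|y'_j|$ exceeds $h$. The sparsity condition gives

$$|J|\le2Kh^{-d},\qquad |y_{J^c}|+|y'_{J^c}|\le Ch^{1-d/2}.$$

Write $A_J$ for the columns in $J$, and put $\Delta(\theta)=\|A_J-A'_J\|$. Since $\|A\|,\|A'\|\le\sqrt K$, the vector $z-z'$ lies within $C(\Delta+h^{1-d/2})$ of $A_J(y_J-y'_J)$, which is in the range of $A_J$.

Next, $A^*z=A'^*z'$ gives $A_J^*(z-z')=(A_J'-A_J)^*z'$. As $A_J^*A_J\succeq K^{-1}I$ and $\|z'\|^2\le K$, the projection of $z-z'$ onto that range has norm at most $K\Delta$. Hence $\|z-z'\|\le C(\Delta+h^{1-d/2})$.

Finally, Parseval's identity and (2.1) give $(2\pi)^{-1}\int\Delta^2\le|J|K^2h^2\le Ch^{2-d}$. ∎

### A.2. Proofs of the upper bounds

**Proof of Theorem 3.1.** In Proposition 6.2 take $R=1$ if $\nu=1$, and $R=(p_2/p)^{1/4}$ if $\nu=2$. Then $\epsilon\le2(p/p_\nu)^{1/(2\nu)}$ and $M\le T^{2/3}$.

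We use a quadratic partition of unity, as in IMS localization (Cycon et al. (1987)). Let

$$\phi_l(t)=\cos\{\pi(t-lM)/(2M)\}\,\mathbf 1\{|t-lM|\le M\},\qquad l\in\mathbb Z,$$

so that $\sum_l\phi_l^2=1$. Every signed sum $\sum_l\pm\phi_l$ satisfies the hypotheses of the proposition. Averaging over independent signs gives $\sum_l\|[\phi_l,S]v\|^2\le C\epsilon^2|v|^2$. Therefore

$$\|Sv\|=\Big(\sum_l\|\phi_lSv\|^2\Big)^{1/2}\ge\Big(\sum_l\|S_{u_{lM}}\phi_lv\|^2\Big)^{1/2}-C\epsilon|v|\ge(K^{-1/2}-C\epsilon)|v|.$$

For small $c$ this proves $\Sigma_T\succeq(4K)^{-1}I$.

Fix $t\in I_T$ and $u=u_t$. Let $\phi$ equal one on $[t-M,t+M]$, vanish outside $[t-2M,t+2M]$, and be linear in between. By Proposition 6.2, the operators

$$E=\phi S-S_u\phi,\qquad E'=S\phi-\phi S_u\tag{A.2}$$

have norm at most $C\epsilon$. For a unit vector $x$ supported at time $t$, put $w=Q(u)x$ and $Z=S_uw$. Then $|w|\le K$, $\|Z\|\le\sqrt K$ and

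$$S^*S\phi w=S^*\phi Z+S^*E'w=x+E^*Z+S^*E'w.$$

Restrict this identity to $[1,T]$ and apply $Q_T$. Since $\|Q_TS_T^*\|^2=\|Q_T\|\le4K$, we obtain $|\phi w-Q_Tx|\le C\epsilon$. The same calculation for $S_u$ on all of $\mathbb Z$ gives $|\phi w-w|\le C\epsilon$. This proves (3.1). ∎

**A reduction.** Suppose that $\Sigma_T\succeq(4K)^{-1}I$. For $t\in I_T$, use the notation of Lemma 6.3 with $u=u_t$ and $Z=Z(u)$. We claim that if, for every such $(t,i)$, there is a random variable $\tilde Z$ with

$$\|\tilde Z-Z\|+|S_T^*\tilde Z-e|\le\zeta,\tag{A.3}$$

then $D_T\le C(\zeta+T^{-\beta})$.

Take $n=\lfloor T^{1/4}\rfloor$. By (2.1) and (6.3), $\|(S-S_u)w^{(n)}\|\le K^2n^2/T$. The identity

$$w^{(n)}-Q_Te=Q_TS_T^*(Sw^{(n)}-\tilde Z)+Q_T(S_T^*\tilde Z-e)$$

and (6.3) now give $|Q_Te-Q(u)e|\le C(\zeta+T^{-b})$.

It remains to normalize. All variances are at most $K^2$, so the diagonal entries of $Q_T$ and $Q(u)$ are at least $K^{-2}$. If $|s-t|\le\sqrt T$, then (2.3) and (A.1) give $|Q(u_s)-Q(u_t)|_\infty\le CT^{-\gamma/2}$, so the numerators and denominators of the two partial correlations are close. If $|s-t|>\sqrt T$, then (6.3) with $n=\lfloor\sqrt T\rfloor$ shows that both numerators are at most $C(\zeta+T^{-\beta})$. This proves the claim.

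**Proof of Theorem 4.1(i).** Theorem 3.1 gives the required lower bound on $\Sigma_T$. Put

$$N=T^{(1-\gamma)/3},\qquad R=N^{b/2},\qquad M=RM_\nu,$$

so that $N\le M/2$. Define $\phi$ and $E$ as in (A.2) with this $M$. Then $\|E\|\le CR$.

Take $\tilde Z=\phi Z$. By (6.4), $\|\tilde Z-Z\|\le CN^{-b}$. By (6.2), $S^*\tilde Z-e=E^*Z$. With $J=[t-N,t+N]$,

$$|E^*Z|\le\sqrt K\,\|\mathbf 1_JE\|+CRN^{-b}.$$

Let $I=[t-M,t+M]$. The operator $\mathbf 1_JE\mathbf 1_{I^c}$ involves only lags $k\ge M/2$. By Lemma 6.1(i) and (6.1), its norm is at most $C\sqrt p\,M^{-\alpha}\le CR^{-\alpha}$.

For the remaining part, $\mathbf 1_JE\mathbf 1_I=\mathbf 1_J(S-S_u)\mathbf 1_I$. Stationarity and (2.1) give the Hilbert–Schmidt bound

$$\|\mathbf 1_J(S_{u_{s+1}}-S_{u_s})\|_{\rm HS}^2\le(2N+1)\,pK^2/T^2.$$

By telescoping, $(S-S_u)\mathbf 1_I$ is a signed sum of at most $2M$ such increments, each restricted to an interval. Hence, by (6.1),

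$$\|\mathbf 1_JE\mathbf 1_I\|\le C\sqrt{Np}\,M/T\le CR\sqrt N\,(M_\nu/T)^{1-\gamma}\le CRN^{-1/2}.$$

So (A.3) holds with $\zeta=C(R^{-\alpha}+N^{-b/2})\le CT^{-\beta}$. ∎

**Proof of Theorem 4.2.** The lower bound is Example 2.3. For the upper bound we may assume $x=p/p_3\le1$. Put $L=Tx^{1/(4\alpha)}\ge\sqrt T$, take $\tilde Z=Z$, and let $r=S_T^*Z-e$.

For the coordinates with $|s-t|>L$, split $Z$ using $\mathbf 1_{[t-L/2,t+L/2]}$. Lemma 6.1(i), (6.4) and $\|S_T\|\le\sqrt K$ show that this part of $r$ has norm at most $C(\sqrt p\,L^{-\alpha}+L^{-b})$.

For the other coordinates, (6.2) at the frozen time $u_s$ gives the exact identity

$$r_{sj}=\operatorname{Cov}\big(X_{sj},\,Z(u_t)-Z(u_s)\big).$$

We apply Rademacher–Menshov chaining. For $0\le s-t\le L$, let $s_k=t+2^k\lfloor(s-t)/2^k\rfloor$. Then

$$Z(u_s)-Z(u_t)=\sum_{k:\,2^k\le L}\{Z(u_{s_k})-Z(u_{s_{k+1}})\}.$$

As a function of $s$, the $k$th summand is constant on each of at most $2L/2^k$ intervals. By (6.5), its norm is at most $C(2^k/T)^{1-d/2}$. Using $\|S_T^*\|\le\sqrt K$ on each interval bounds this part of $r$ by

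$$C\sum_{2^k\le L}(L/2^k)^{1/2}(2^k/T)^{1-d/2}\le C(L/T)^{1-d/2},$$

because $d<1$. The times $s<t$ are treated symmetrically.

Since $\sqrt p\,L^{-\alpha}=x^{1/4}$ and $T^{-1}\le x^{1/(2\alpha)}$, the reduction gives $D_T\le Cx^\beta$. ∎

**Proof of Theorem 5.1(i).** The dimension is polynomial in $T$. By (5.1), $\sup|\hat F-F|_\infty\le1/(K\log T)$ with probability tending to one uniformly. On this event $\Omega$ is feasible, so $|\hat\Omega|_{\ell_1}\le K$. The identity

$$\hat\Omega-\Omega=\Omega\{(F-\hat F)\hat\Omega+\hat F\hat\Omega-I\}$$

gives $|\hat\Omega-\Omega|_\infty\le2K/\log T$. Thus $\max|\hat\rho-\rho_T|\le C/\log T+D_T$, and Theorems 4.1(i) and 4.2 apply. ∎

### A.3. Proofs of the lower bounds

**Proof of Theorem 4.1(ii).** By (2.6), it suffices to find $Y$ as in Example 2.1 with $m\asymp p_\nu$, an invertible observed covariance matrix, and $q_{t_0}\ge T^{10}$. Example 2.2 does this for $\nu=2$. It also covers $\nu=1$ when $\alpha<1$.

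Let $\nu=1$ and $\alpha\ge1$. We adapt an idea of Markus and Yamabe (1960): a rotating linear system can behave very differently from all of its frozen versions.

*Step 1: two scalar filters.* Put $B=\sqrt{p_1}$ and $L=\lceil B^{1/\alpha}\rceil$. Let $\lambda_k=Bk^{-1-\alpha}$ for $1\le k\le L$, and $M=\sum_kk\lambda_k$. Then $M\asymp B$ if $\alpha>1$, and $M\asymp B\log T$ if $\alpha=1$. In both cases

$$L/M\to0,\qquad M\le T^{2/3},\qquad T/(M\sqrt L)\asymp B.$$

Define weights $\pi_0=1/L$ and $\pi_k=2(1-k/L)/L$ for $1\le k<L$. They sum to one. Put

$$\Lambda(z)=\sum_k\lambda_k(1-z^k),\qquad\Pi(z)=\sum_k\pi_kz^k.$$

Both have nonnegative real part at $z=e^{\iota\theta}$, since $\operatorname{Re}\Pi$ is a multiple of the Fejér kernel. If $|\theta|\le1/L$, then $\operatorname{Re}\Pi\ge\cos1$. If $1/L<|\theta|\le\pi$, let $\ell=\max(1,\lfloor1/|\theta|\rfloor)$. The terms with $\ell/2\le k\le\ell$ give $\operatorname{Re}\Lambda\ge cB\ell^{-\alpha}\ge c$. Hence

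$$|\Lambda+\Pi|\ge c\quad\text{on the unit circle}.\tag{A.4}$$

*Step 2: a rotating matrix.* Identify $\mathbb R^2$ with $\mathbb C$. For real $r$, put $x=(r-t_0)/M$ and

$$v(r)=\frac{e^{\iota x}}{\cosh x},\qquad\bar v(r)=\sum_k\pi_kv(r+k),\qquad\mu(r)=\frac{\sum_k\lambda_k\{v(r+k)-v(r)\}}{\bar v(r)}.$$

Here the bar denotes an average. For $|s-r|\le M$ and $j\le2$ we have $|v^{(j)}(s)|\le CM^{-j}|v(r)|$. Taylor's formula gives, uniformly in $r$,

$$\bar v=v\,\{1+O(L/M)\},\qquad\mu=\iota-\tanh x+O(L/M).$$

The same bounds show that $\mu$ and $\bar v/|\bar v|$ are $C/M$-Lipschitz.

Write $\mu=\mu_1+\iota\mu_2$. Let $H(r)$ be the real linear map whose matrix in the orthonormal basis $(\bar v/|\bar v|,\ \iota\bar v/|\bar v|)$ is

$$\begin{pmatrix}\mu_1&-(\mu_1-1)^2/\mu_2\\ \mu_2&2-\mu_1\end{pmatrix}.$$

Since $\mu_2=1+o(1)$, the map $H$ is bounded and $C/M$-Lipschitz in $r$. It satisfies $H\bar v=\mu\bar v$. Its trace is $2$ and its determinant is $1$, so $(H-I)^2=0$.

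*Step 3: the process.* With two-dimensional noise $\eta_t$, define for all real $u$

$$Y_t(u)=\Lambda(\mathsf B)\eta_t+\sum_k\pi_kH(Tu-k)^\top\eta_{t-k}.$$

Its constant in (2.1) is at most $CT/(M\sqrt L)\le CB$. Its constant in (2.2) is at most $C(B+L^\alpha)\le CB$. Its frozen transfer function is

$$(\Lambda+\Pi)I+\Pi\,\{H(Tu)-I\}^\top+O(L/M).$$

The middle term is bounded and has square zero. By (A.4), the transfer function has a uniformly bounded inverse. So $F_Y\succeq cI$.

On the other hand, the coefficient of $\eta_r$ in $\sum_{t\in\mathbb Z}v(t)^\top Y_t(t/T)$ is

$$\sum_k\lambda_k\{v(r)-v(r+k)\}+H(r)\bar v(r)=0.$$

The sum therefore vanishes. As $|v(t)|\le2e^{-|t-t_0|/M}$, its restriction to $1\le t\le T$ has norm at most $CBMe^{-T/(3M)}$.

Multiply $Y$ by a constant so that $F_Y\succeq I$, and add independent white noise of variance $T^{-12}$. The observed covariance matrix is now invertible, and the restricted sum has variance at most $2T^{-11}$. Since $v(t_0)=(1,0)^\top$, Cauchy–Schwarz gives $q_{t_0}\ge T^{10}$. ∎

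**Proof of Theorem 5.1(ii).** Start from the process used for Theorem 4.1(ii), before any padding. It has $m\asymp p_\nu=o(T^2)$. By (2.6), $q=Q_T(t_01,t_01)\ge T^8$.

Append $m$ observed white noise components $W_{t1},\dots,W_{tm}$, and let $W_{t0}$ be an unobserved one. For $g\in\mathbb R^{m+1}$, replace the first component by

$$X_{t1}(u)+(T^{-1}-|u-t_0/T|)_+\sum_{j=0}^mg_jW_{tj}.$$

Only the observation at $(t_0,1)$ changes. Under the null hypothesis take $g=(1,0,\dots,0)$. Under the alternative take $g_0=0$ and draw $g_1,\dots,g_m$ independently from $N(0,1/m)$. With probability tending to one,

$$|g|\le2,\qquad\min(|g_1|,|g_2|)\ge1/T.\tag{A.5}$$

We check that the null process, and every alternative satisfying (A.5), lies in $\mathcal G_\nu$. The constants in (2.1) and (2.2) increase by at most $2$ and $o(1)$. Under the null, one diagonal entry of $F$ increases by at most $T^{-2}$. Under the alternative, $F$ becomes $(I+E)F(I+E)^\top$, where $E^2=0$ and $|E|_{\ell_1}+|E^\top|_{\ell_1}\le C\sqrt m/T\to0$. In both cases the bounds on $|\Omega|_{\ell_1}$ and $\|F\|$ change by a factor $1+o(1)$.

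Under the null, the partial correlation of $W_{t_01}$ and $W_{t_02}$ is zero. Under the alternative, the block of the precision matrix belonging to $(W_{t_0j})_{1\le j\le m}$ has entries $\mathbf 1\{i=j\}+T^{-2}q\,g_ig_j$. On (A.5), the same partial correlation thus has absolute value at least $1-T^{-4}$.

Under both hypotheses, the data are the same function of the original process, the observed components of $W$, and $\sum_jg_jW_{t_0j}$. Given the first two, the last is $N(0,1)$ under the null. Under the mixture of alternatives it is $N(0,m^{-1}\sum_{j\ge1}W_{t_0j}^2)$. This variance tends to one in probability, so the total variation distance between the two laws of the data tends to zero.

For any estimator, consider the test that rejects when the estimate of this partial correlation exceeds $1/2$ in absolute value. Its two error probabilities sum to at least $1-o(1)$. Under the null, and under alternatives satisfying (A.5), a testing error implies an estimation error of at least $1/3$. ∎
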